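# Which Cooling Constants Work? Simulated Annealing Type Algorithms on General Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recursion $X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k$ of Gelfand and Mitter, kept in a bounded domain $D\subset\mathbb R^d$ only by discarding steps that land outside. We ask for which cooling constants $C$, where $b_k^2/a_k\sim C/\log\log k$, it converges in probability to the global minima of $U$. For $d\ge2$ the sets of constants that occur are exactly the $G_\delta$ subsets of $(0,\infty)$, and each occurs for a linear $U$ with connected sublevel sets. In particular, slower cooling can destroy convergence. If instead the whole segment from $X_k$ to the proposed point is tested, and $b_k$ is lowered by successive halvings, the algorithm converges on every bounded domain for all $C\ge 2(\sup U-\inf U)$. This bound is sharp. The same method shows that Metropolis annealing of a bounded function converges for every ergodic reversible proposal, with no spectral gap or other quantitative mixing condition.

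**Key Words.** Simulated annealing, Constrained optimization, Cooling schedules, Dirichlet forms.

## 1. Introduction

Suppose that a smooth function $U$ is to be minimized over a bounded set $D\subset\mathbb R^d$ from noisy measurements of its gradient. Gelfand and Mitter [1] analyzed the recursion

$$X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k,\qquad a_k=\frac Ak,\quad b_k^2=\frac{B}{k\log\log k},\tag{1.1}$$

where $\xi_k$ is the measurement error and $W_k$ is injected Gaussian noise. A step that leaves $D$ is discarded. They take $D$ to be a ball, and near its boundary they damp the noise and require an exact, outward pointing gradient. They prove convergence in probability to the global minima when the *cooling constant* $C=B/A$ lies in a window $C_0<C<C_1$.

Discarding infeasible steps requires only a membership test, so it makes sense for any $D$ and without the other boundary devices. The two-sided window then suggests a question: when rejection alone keeps the algorithm in $D$, which sets can be the set of successful cooling constants?

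A larger $C$ means slower cooling, so one expects a half-line beginning at a critical depth of the landscape. This is what happens on finite sets [2], on compact manifolds [3], and for diffusions in $\mathbb R^d$ with an integrable Gibbs density [4]. The theorem for (1.1) on all of $\mathbb R^d$ in [5] also has no upper limit on $C$. The closest exception we know is due to Fournier, Monmarché, and Tardif [6]. For a potential growing like $\log\log|x|$ in dimension $d\geq 3$, large constants fail because the diffusion escapes to infinity. That cannot happen in a bounded domain.

We answer the question completely. The successful set is always a $G_\delta$ set, that is, a countable intersection of open sets, and for $d\ge2$ there is no other restriction. This holds even when $U$ is linear and its sublevel sets are connected, so that the critical depth is zero. There are planar domains on which the algorithm converges exactly for $C<1$, exactly for $C$ in a prescribed window, exactly for irrational $C$, or never. By Baire's theorem, there is none on which it converges exactly for rational $C$. The domains are of the rooms-and-passages type, whose trapping of reflected Brownian motion at fixed temperature is studied in [7].

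We also show that a small change in the algorithm gives convergence on every bounded domain, with no boundary regularity. The earlier results for general feasible sets that we know [8], [9] use proposals that can reach the whole set in one step. Results for general state spaces or local moves rest on a quantitative hypothesis, such as a minorization or drift condition [10], [11], or a Poincaré or weak Poincaré inequality [3], [4], [12]. Our criterion uses only ergodicity and the monotonicity of rescaled Dirichlet forms.

Several tools are borrowed. The decrease of free energy under cooling is a form of the entropy estimate of Fournier and Tardif [4]. The reversible kernel in Section 2 is the Metropolis-adjusted Langevin kernel [13]. The dual norm in Section 3 is that of Kipnis and Varadhan [14], and the $L^2$ estimate in Section 4 follows the method of [3]. Monotone environments have been used to bound merging times through functional inequalities [15] and to decide recurrence [16], [17].

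## 2. Main Results and Discussion

We write $|V|$ for the volume of a set, $\|\sigma\|$ for the total variation norm of a measure, and $\varphi_b$ for the density of $N(0,b^2I)$. The relation $u\asymp v$ means that $u/v$ is bounded above and away from zero. Positive constants $c,c_1,\dots$ may change from line to line. Time indices satisfy $k\ge16$.

The algorithm starts in $D$ at an arbitrary time and follows

$$\tilde X_{k+1}=X_k-a_k(\nabla U(X_k)+\xi_k)+b_kW_k,\qquad
X_{k+1}=\begin{cases}\tilde X_{k+1},&(X_k,\tilde X_{k+1})\in\Gamma,\\ X_k,&\text{otherwise.}\end{cases}\tag{2.1}$$

The *endpoint test* $\Gamma=D\times D$ gives the algorithm of [1] without damping. The *segment test* is $\Gamma=\{(x,y):[x,y]\subset D\}$. We assume the following.

(A1) $D\subset\mathbb R^d$ is bounded, open, and connected, $U\in C^3(\mathbb R^d)$, $\inf_DU=0$, and $\sup_DU=H$.

(A2) $a_k\asymp1/k$ and $b_k^2=Ca_k/\ell_k$, where $\ell_k=\log\log k+O(1)$ is positive and nondecreasing. The sequences $a_k,\ell_k$ do not depend on $C$.

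(A3) For some filtration, $X_k$ is $\mathscr F_k$-measurable and $\xi_k,W_k$ are $\mathscr F_{k+1}$-measurable. The vector $W_k$ is standard Gaussian and independent of $(\mathscr F_k,\xi_k)$. For some $\gamma<1/4$ and $\delta>0$, w.p.1, $|\xi_k|\le ck^\gamma$ and $|E\{\xi_k\mid\mathscr F_k\}|\le ck^{-\delta}$.

The inverse temperature is $\beta_k=2a_k/b_k^2=2\ell_k/C$. Assumption (A2) covers the gains in (1.1). It also covers the *halving gains*

$$j=j(k)=\lceil\log_4(k\log\log k)\rceil,\qquad \ell_k=\log j,\qquad a_k=4^{-j}\log j,\qquad b_k=\sqrt C\,2^{-j}.$$

Call $C$ *good* if $U(X_k)\to0$ in probability for every start and every noise sequence satisfying (A3). This is the same as convergence in probability to the set of global minima of $U$ on $\bar D$. For the endpoint test, Lemma 3 below shows that if $C$ is not good, then convergence fails for every start and every such noise.

**THEOREM 1.** *Fix $a_k,\ell_k$ as in* (A2) *and use the endpoint test.*

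(a) *For every $D$ and $U$ satisfying* (A1), *the good constants form a $G_\delta$ subset of $(0,\infty)$.*

(b) *Let $d\ge2$, $U(x)=x_d$, and let $G\subset(0,\infty)$ be any $G_\delta$ set. There is a domain $D\subset(0,1)^d$ satisfying* (A1) *whose set of good constants is $G$. Moreover, $|\partial D|=0$ and $D\cap\{U<u\}$ is connected for every $u>0$.*

Since $|\partial D|=0$, testing membership in the compact set $\bar D$ produces the same trajectories w.p.1.

**THEOREM 2.** *With the segment test and the halving gains, every $C\ge2H$ is good, for all $D$ and $U$ satisfying* (A1).

**THEOREM 3.** *Let $(E,m)$ be a probability space and $Q$ an $m$-reversible Markov kernel whose only invariant functions in $L^2(m)$ are constants. Let $U:E\to[0,H]$ be measurable with essential infimum $0$, and let $0<\beta_k\uparrow\infty$ with $\sum_ke^{-\beta_kH}=\infty$. At step $k$, propose $y\sim Q(x,\cdot)$ and accept it with probability $e^{-\beta_k(U(y)-U(x))^+}$. If the initial law is absolutely continuous with respect to $m$, then $U(X_k)\to0$ in probability.*

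The proofs use five lemmas. A *reversible scheme* consists of a probability space $(E,m)$, a function $U:E\to[0,H]$ with essential infimum $0$, a nondecreasing positive sequence $\beta_k\to\infty$, and Markov kernels $P_k$ reversible for $\nu_k=e^{-\beta_kU}m$. Put $\pi_k=\nu_k/\nu_k(E)$, $P_{n,k}=P_n\cdots P_{k-1}$, and

$$\mathcal E_k(g)=\int g\,(g-P_kg)\,d\nu_k,\qquad \Phi_k(\mu)=\mu(U)+\frac1{\beta_k}\int\log\frac{d\mu}{dm}\,d\mu .$$

The scheme *anneals* if $\mu P_{n,k}(U)\to0$ as $k\to\infty$ for every $n$ and every probability $\mu\ll m$. Bounded densities remain bounded at each time:

$$\mu\le Mm\quad\Longrightarrow\quad\mu P_{n,k}\le Me^{\beta_k(H-U)}m.\tag{2.2}$$

Indeed, the last measure is $P_k$-invariant and nondecreasing in $k$.

**LEMMA 1.** *Let $\mu$ be a probability with bounded density and $\mu_k=\mu P_{n,k}$. Then*

$$\mu_k(U)\le\Phi_k(\mu_k),\qquad\Phi_{k+1}(\mu_{k+1})\le\Phi_k(\mu_{k+1})\le\Phi_k(\mu_k),$$

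*and $\limsup_k\mu_k(U)=\inf_k\Phi_k(\mu_k)$.*

**LEMMA 2.** *Suppose that each $\mathcal E_k$ vanishes only on constants. Suppose also that $\mathcal E_k/\omega_k\le\mathcal E_{k+1}/\omega_{k+1}$ on $L^2(m)$ for large $k$, where $\omega_k>0$ and $\sum\omega_k=\infty$. Then the scheme anneals.*

We associate a scheme with (2.1). Let $m$ be normalized Lebesgue measure on $D$, write $z=y-x$, and set

$$\begin{aligned}\kappa_k(x,y)&=e^{-\beta_kU(x)}\varphi_{b_k}(z+a_k\nabla U(x))\\
&=\varphi_{b_k}(z)\exp\Big(-\beta_kU(x)-\tfrac12\beta_k\langle\nabla U(x),z\rangle-\tfrac18\beta_k^2b_k^2|\nabla U(x)|^2\Big).\end{aligned}\tag{2.3}$$

Let $J_k(x,y)=1_\Gamma(x,y)\min\{\kappa_k(x,y),\kappa_k(y,x)\}$. Define $P_k(x,dy)$ to be $e^{\beta_kU(x)}J_k(x,y)\,dy$ plus the remaining mass at $x$.

**LEMMA 3.** *If the associated scheme anneals, then $C$ is good. For the endpoint test, either of the following implies that it anneals:*

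(i) *$\mu P_{n,k}(U)\to0$ for one $n$ and one probability $\mu$;*

(ii) *$EU(X_k)\to0$ for one start and one noise sequence satisfying* (A3).

**LEMMA 4.** *For the segment test and the halving gains, there are $\omega_k\asymp b_k^2e^{-\beta_kH}$ such that $\mathcal E_k/\omega_k\le\mathcal E_{k+1}/\omega_{k+1}$ for large $k$.*

**LEMMA 5.** *Let $d\ge2$, $U(x)=x_d$, and let $F_1,F_2,\ldots\subset(0,\infty)$ be compact. There are a domain $D$ with the geometric properties in Theorem* 1(b) *and an initial law such that, with the endpoint test and $\xi_k=0$,*

$$\limsup_kEU(X_k)>0\quad\Longleftrightarrow\quad C\in\textstyle\bigcup_iF_i .$$

Section 3 proves Lemmas 1–4, and Section 4 proves Lemma 5. We first deduce the theorems.

**PROOF OF THEOREM 1.** Let $\mu_k=mP_{16,k}$. For fixed $k$, the kernel $J_k$ is continuous in $C$ uniformly on $D\times D$, so $\mu_k$ is continuous in $C$ in total variation. By (2.2) its density is bounded, locally uniformly in $C$. Hence $\Phi_k(\mu_k)$ is continuous in $C$. By Lemmas 1 and 3 the good set is

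$$\bigcap_{i\ge1}\bigcup_k\{C:\Phi_k(\mu_k)<1/i\},$$

which proves (a). For (b), write $(0,\infty)\setminus G$ as a countable union of compact sets and apply Lemmas 5 and 3. □

**PROOF OF THEOREM 2.** If $\mathcal E_k(g)=0$, then $g$ is a.e. constant on each ball in $D$, and hence on $D$. The weights in Lemma 4 satisfy

$$\omega_k\asymp\frac1{k(\log k)^{2H/C}\log\log k}.$$

Their sum diverges for $C\ge2H$. Apply Lemmas 2 and 3. □

**PROOF OF THEOREM 3.** The Metropolis kernels form a reversible scheme, and

$$e^{\beta_kH}\mathcal E_k(g)=\frac12\iint(g(y)-g(x))^2e^{\beta_k(H-\max\{U(x),U(y)\})}\,m(dx)Q(x,dy).$$

This is nondecreasing in $k$ and vanishes only on constants. Apply Lemma 2 with $\omega_k=e^{-\beta_kH}$. □

**REMARK.** The constant $H$ in Theorem 3 cannot be lowered. On a three-point path with values $0,H,\varepsilon$, the chain stays forever at the last point with positive probability when $\sum e^{-\beta_k(H-\varepsilon)}<\infty$.

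The constant $2H$ in Theorem 2 is sharp for the same classical reason. Given $C<2H$, choose $h<H$ and $\theta<1$, both positive, with $2\theta h>C$. Take a large ball $D$ and a function as in (A1) with $U(x)=(H-h)/2+|x|^2$ for $|x|^2\le h$. Let $Y_{k+1}=(1-2a_k)Y_k+b_kW_k$ and $Y_n=0$. The algorithm with $\xi_k=0$ and $X_n=0$ agrees with $Y_k$ as long as $|Y_k|^2<h$.

The functions $\psi_k(y)=\min\{1,e^{\theta\beta_k(|y|^2-h)}\}$ are nonincreasing in $k$. For large $k$ and $|y|^2<h$, a Gaussian integral gives

$$E\{\psi_{k+1}(Y_{k+1})\mid Y_k=y\}\le\psi_k(y)e^{a_k(c_1-c_2\beta_k|y|^2)}\le\psi_k(y)+c_3a_ke^{-\theta h\beta_k}.$$

The last term is summable. By optional stopping, the probability that $|Y_k|^2$ ever reaches $h$ tends to $0$ as $n\to\infty$. So $C$ is not good.

We note the limits of these results. Assumption (A3) permits errors up to the boundary, but is otherwise stronger than the noise condition in [1]. We study convergence to the set of minima and do not identify a limit law on it. We do not know whether Theorem 2 holds with the unrounded gains of (1.1).

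## 3. Proofs of Lemmas 1–4

We begin with a standard subdivision inequality, which is used again in Section 4.

**PROPOSITION 1.** *Let $\psi(x,y)\ge0$ be a measurable function of the segment $[x,y]$ that does not decrease on passing to a subsegment. Put*

$$I_b^\psi(g)=\iint(g(y)-g(x))^2\psi(x,y)\varphi_b(y-x)\,dx\,dy .$$

*Then $I_{nb}^\psi\le n^2I_b^\psi$ for every positive integer $n$.*

**PROOF.** In $I^\psi_{nb}$ substitute $y=x+nz$, so that $z$ has density $\varphi_b$. With $x_i=x+iz$,

$$(g(x_n)-g(x_0))^2\psi(x_0,x_n)\le n\sum_{i<n}(g(x_{i+1})-g(x_i))^2\psi(x_i,x_{i+1}).$$

Each of the $n$ summands integrates to $I_b^\psi(g)$. □

**PROOF OF LEMMA 1.** Let $T_k=1/\beta_k$ and let $h_k\ge0$ be the relative entropy of $\mu_k$ with respect to $m$. Then $\Phi_k(\mu_k)=\mu_k(U)+T_kh_k\ge\mu_k(U)$. Up to an additive constant, $\beta_k\Phi_k$ is relative entropy with respect to $\pi_k$, which $P_k$ does not increase. Therefore

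$$\Phi_{k+1}(\mu_{k+1})+(T_k-T_{k+1})h_{k+1}=\Phi_k(\mu_{k+1})\le\Phi_k(\mu_k).$$

This proves the inequalities and gives $\sum(T_k/T_{k+1}-1)\,T_{k+1}h_{k+1}<\infty$. Since $\sum(T_k/T_{k+1}-1)\ge\sum\log(T_k/T_{k+1})=\infty$, we get $\liminf T_kh_k=0$. The last assertion follows. □

**PROOF OF LEMMA 2.** All the spaces $L^2(\nu_k)$ coincide with $L^2(m)$ as sets. For a signed measure $\sigma$ with square integrable density, let

$$\mathcal N_k(\sigma)=\sup_{g\in L^2(m)}\{2\sigma(g)-\mathcal E_k(g)/\omega_k\}\in[0,\infty].$$

By hypothesis $\mathcal N_{k+1}\le\mathcal N_k$ for large $k$. Let $f=d\sigma/d\nu_k$ and let $e_f$ be its spectral measure on $[-1,1]$ for the self-adjoint operator $P_k$. Then

$$\mathcal N_k(\sigma)=\omega_k\int\frac{e_f(d\lambda)}{1-\lambda}.$$

The measure $\sigma P_k$ has $\nu_k$-density $P_kf$, and

$$\frac{\lambda^2}{1-\lambda}=\frac1{1-\lambda}-(1+\lambda)\le\frac1{1-\lambda}-\frac{(1+\lambda)^2}2 .$$

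Since $\nu_k(E)\le1$, the $L^2(\nu_k)$ norm of $f+P_kf$ is at least $\|\sigma+\sigma P_k\|$. Thus, whenever $\mathcal N_k(\sigma)<\infty$,

$$\mathcal N_{k+1}(\sigma P_k)\le\mathcal N_k(\sigma)-\tfrac12\omega_k\|\sigma+\sigma P_k\|^2.\tag{3.1}$$

Fix a large $n$ and put $\sigma_k=\sigma P_{n,k}$. If $\mathcal N_n(\sigma)<\infty$, then (3.1) and $\sum\omega_k=\infty$ give

$$\liminf_{k\to\infty}\|\sigma_k+\sigma_{k+1}\|=0.\tag{3.2}$$

We have $\mathcal N_n(\sigma)<\infty$ when $d\sigma/d\nu_n$ lies in the range of $I-P_n$. The kernel of $I-P_n$ consists of the constants, so this range is dense among the mean-zero functions in $L^2(\nu_n)$, and hence among those in $L^1(\nu_n)$. Markov kernels contract total variation. Therefore (3.2) holds for every finite signed measure $\sigma\ll m$ of total mass zero.

Now let $\mu_k$ be the evolution of an absolutely continuous law started at or before time $n$. Put $\mu_k'=\pi_nP_{n,k}$ and

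$$\varepsilon_n=\Phi_n(\pi_n)=-\beta_n^{-1}\log\int e^{-\beta_nU}dm .$$

Since the essential infimum of $U$ is $0$, we have $\varepsilon_n\to0$. Given $\varepsilon>0$, apply (3.2) to $\sigma=\mu_n-\pi_n$. We obtain $k\ge n$ and a positive measure $\tau$ of mass at most $\varepsilon$ with

$$\mu_k\le\mu_k'+\mu_{k+1}'+\tau .$$

By Lemma 1, both $\Phi_k(\mu_k')$ and $\Phi_k(\mu_{k+1}')$ are at most $\varepsilon_n$. Apply $P_{k,l}$ to the last display and use Lemma 1 for each of these two measures. This gives $\mu_l(U)\le2\varepsilon_n+H\varepsilon$ for all $l\ge k$. Let $l\to\infty$, then $\varepsilon\to0$, and then $n\to\infty$. □

**PROOF OF LEMMA 3.** We first show that there are deterministic $\varepsilon_n\to0$ with

$$|E\{U(X_k)\mid\mathscr F_n\}-P_{n,k}U(X_n)|\le\varepsilon_n,\qquad k\ge n.\tag{3.3}$$

Put $s_k=a_k/b_k$ and $W_k'=W_k-s_k\xi_k$. Then (2.1) is the error-free algorithm driven by $\{W_k'\}$. Given $\mathscr F_k$, the chi-square divergence of the law of $W_k'$ from the standard Gaussian law is

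$$E\{e^{s_k^2\langle\xi_k,\xi_k'\rangle}\mid\mathscr F_k\}-1\le c(s_k^2k^{-2\delta}+s_k^4k^{4\gamma}),$$

where $\xi_k'$ is a conditionally independent copy of $\xi_k$. This is summable because $s_k^2\asymp k^{-1}\log\log k$. Relative entropy is convex and is bounded by the chi-square divergence. The chain rule and Pinsker's inequality therefore show that, given $\mathscr F_n$, the law of $\{W_k'\}_{k\ge n}$ is uniformly within $o(1)$ in total variation of that of an independent standard Gaussian sequence.

Next, (2.3) and the trapezoidal rule give, for $x,y\in D$,

$$|\log\kappa_k(x,y)-\log\kappa_k(y,x)|\le c(\beta_k|z|^3+\beta_k^2b_k^2|z|).$$

So an error-free step from $x$ differs from $P_k(x,\cdot)$ by $O(\beta_k^2b_k^3)$ in total variation. This too is summable, and (3.3) follows.

Suppose that the scheme anneals, and let $x\in D$. The singular part of $P_{n,l}(x,\cdot)$ is an atom at $x$. Its mass tends to $0$ as $l\to\infty$, because $x$ is an interior point and so $P_l(x,\{x\})\to0$. Hence $P_{n,k}U(x)\to0$ for every $x\in D$. By (3.3), $\limsup EU(X_k)\le\varepsilon_n$ for every large $n$, so $C$ is good.

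Now use the endpoint test. After at least one step, the law of either the algorithm or the associated chain dominates a positive multiple of $m$. Let $\mu_k'$ be the evolution under the scheme of a law with bounded density, and take $l$ large. By (2.2), $\mu_l'$ has bounded density.

In case (i), $\mu_l'\le c\,\mu P_{n,l}$, so $\mu_k'(U)\to0$. In case (ii), $\mu_l'$ has a bounded density $g$ with respect to the law of $X_l$. Then (3.3) gives

$$\limsup_k\mu_k'(U)\le\limsup_kE\{g(X_l)U(X_k)\}+\varepsilon_l=\varepsilon_l,$$

and we let $l\to\infty$. In both cases, approximation in total variation extends the conclusion to all absolutely continuous laws. □

**PROOF OF LEMMA 4.** Let

$$\psi_k(x,y)=1_{\{[x,y]\subset D\}}\exp\big(\beta_k(H-\max_{[x,y]}U)\big),\qquad \mathcal I_k=b_k^{-2}I_{b_k}^{\psi_k}.$$

The functions $\psi_k$ are nondecreasing in $k$, and $b_k/b_{k+1}\in\{1,2\}$ for large $k$. Proposition 1 therefore gives $\mathcal I_k\le\mathcal I_{k+1}$.

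By (2.3), $e^{\beta_kH}J_k=\psi_k\varphi_{b_k}(z)\exp(O(\beta_k|z|+\beta_k^2b_k^2))$. Since $\beta_kb_k\to0$ and $e^{c|z|/b}\varphi_b(z)\le c_1\varphi_{2b}(z)$,

$$|e^{\beta_kH}J_k-\psi_k\varphi_{b_k}(z)|\le c\beta_kb_k\,\psi_k\varphi_{2b_k}(z).$$

Multiply by $(g(y)-g(x))^2$, integrate, and use Proposition 1 with $n=2$. For $\hat{\mathcal E}_k=2|D|b_k^{-2}e^{\beta_kH}\mathcal E_k$ this yields

$$|\hat{\mathcal E}_k(g)-\mathcal I_k(g)|\le c\beta_kb_k\,\mathcal I_k(g).$$

Consequently $\hat{\mathcal E}_k\le(1+\eta_k)\hat{\mathcal E}_{k+1}$ for all $k$ beyond some $k_0$. Here $\eta_k=0$ if $j(k+1)=j(k)$, since the two forms are then equal, and $\eta_k=O(2^{-j}\log j)$ otherwise. Thus $\sum\eta_k<\infty$, and we take

$$\omega_k=b_k^2e^{-\beta_kH}\prod_{k_0\le i<k}(1+\eta_i)^{-1}.\qquad\square$$

## 4. Proof of Lemma 5

The construction rests on one device. Hang a thin room just below a larger one, separated from it by a very small gap. While the steps are longer than the gap, the two rooms reach a common equilibrium. At low temperature most of the mass is in the lower room, and at high temperature it is in the larger room. When the steps become too short to cross, this division is frozen. Thus the device sorts mass according to $C$. We connect some rooms to the bottom of the domain and sort the others again, indefinitely.

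Let $\Lambda=(0,1)^d$ and $U(x)=x_d$, and now let $m$ be Lebesgue measure on $\Lambda$. For any open $D\subset\Lambda$, connected or not, let $P_k^D$ be the kernel for the endpoint test, extended by the identity off $D$. Here

$$\kappa_k(x,y)=e^{-\beta_k^2b_k^2/8}\,\varphi_{b_k}(y-x)\,e^{-\beta_k(x_d+y_d)/2}$$

is symmetric and positive definite. Hence $P_k^D$ is exactly the kernel of (2.1) with $\xi_k=0$, and it is a nonnegative operator on $L^2(\nu_k)$.

Call $\Lambda\cap\{x_d<1/4\}$ the *floor*. If $D$ contains the floor, let $X_k^D$ be the chain started at time $16$ from the uniform law on the floor. Put $L(D,C)=\limsup_kEU(X_k^D)$. By (2.2), $X_k^D$ has density at most $4e^{\beta_k}$.

Until the final construction, $C$ ranges over a fixed compact interval $K\subset(0,\infty)$, and all estimates are uniform in $C\in K$. Gaussian tail bounds give

$$r_n:=\sup_{C\in K}\sum_{k\ge n}P\{a_k+b_k|W_k|\ge k^{-1/3}\}\to0.\tag{4.1}$$

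If $D\subset D'$, two chains started together in $D$ and driven by the same noise agree until a proposal falls in $D'\setminus D$. The probability that this happens by time $l$ is at most

$$|D'\setminus D|\sum_{k<l}b_k^{-d}\le c\,|D'\setminus D|\,l^{d+1}.\tag{4.2}$$

A *box* is a set $\{x\in\Lambda:x_1\in I,\ s<x_d<t\}$ with $I$ an open interval. It has *shadow* $\bar I$, *width* $|I|$, *bottom* $s$, *top* $t$, and *height* $t-s$.

Put $\eta=\frac1{16}\min K$. A *descending cover* of $\Omega$ with overlap $v$ is a representation $\Omega=S_1\cup\dots\cup S_M$ by boxes of height at most $\eta$ and volume at least $v$, with the following property. Each $S_i$ with $i>1$ meets, in volume at least $v$, an earlier box whose bottom is no higher than its own.

Let $\pi_k^\Omega$ be the Gibbs law conditioned on $\Omega$, and put $\chi_k^\Omega(\mu)=\int(d\mu/d\pi_k^\Omega)^2d\pi_k^\Omega$. Let $\mu$ be a subprobability on $\Omega$, and let $\gamma_k\in[0,1]$ be a lower bound for the spectral gap of $P_k^\Omega$ on $L^2(\pi_k^\Omega)$. Nonnegativity of $P_k^\Omega$ and the bound $d\pi_k^\Omega/d\pi^\Omega_{k+1}\le e^{\beta_{k+1}-\beta_k}$ give

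$$\chi_{k+1}^\Omega(\mu P_k^\Omega)\le e^{\beta_{k+1}-\beta_k}\big((1-\gamma_k)\chi_k^\Omega(\mu)+\gamma_k\big).\tag{4.3}$$

By (A2), $\beta_{n^q}-\beta_n=O(1)$ for fixed $q$. Taking $\gamma_k=0$, we see that $\chi$ grows by at most a constant factor between times $n$ and $n^q$.

**PROPOSITION 2.** *Fix $M$ and $c_0>0$. There is $c$ such that the following holds for all large $n$. Suppose that $\Omega$ has a descending cover by $M$ boxes with overlap $v\ge c_0(\log n)^{-1/16}$, and that $\mu$ is a subprobability on $\Omega$ with density at most $4e^{\beta_n}$. Then $\chi^\Omega_{n^2}(\mu P^\Omega_{n,n^2})\le c$.*

**PROOF.** Let $s_i$ be the bottom of $S_i$. For $g\in L^2(\Omega)$, let $g_i$ be its Lebesgue mean on $S_i$ and put $V_i=\int_{S_i}(g-g_i)^2dx$. Apply Proposition 1 with $\psi=1_{S_i\times S_i}$ and the integer $\lceil1/b_k\rceil$. The densities $\varphi_b$, $1\le b\le2$, are bounded below on $\Lambda-\Lambda$, so

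$$V_i=\frac1{2|S_i|}\iint_{S_i\times S_i}(g(y)-g(x))^2dx\,dy\le cv^{-1}b_k^{-2}e^{\beta_k(s_i+\eta)}\mathcal E_k(g).$$

If $|S_i\cap S_j|\ge v$, then $(g_i-g_j)^2\le2(V_i+V_j)/v$. Following such overlaps from $S_i$ to $S_1$, with nonincreasing bottoms, we get

$$\int_{S_i}(g-g_1)^2dx\le cv^{-2}b_k^{-2}e^{\beta_k(s_i+\eta)}\mathcal E_k(g).$$

Multiply by $e^{-\beta_ks_i}$, which dominates $e^{-\beta_kU}$ on $S_i$, and sum over $i$. For $n\le k<n^2$, the spectral gap is therefore at least

$$cv^2b_k^2e^{-\beta_k\eta}\ge\frac{c_1(\log n)^{-1/4}}{k\log\log n}\ge\gamma_k:=\frac1{k\sqrt{\log n}}.$$

We have $\chi_n^\Omega(\mu)\le4e^{2\beta_n}$ and $\sum_{n\le k<n^2}\gamma_k\ge\sqrt{\log n}$. Iterating (4.3) gives

$$\chi^\Omega_{n^2}(\mu P^\Omega_{n,n^2})\le e^{\beta_{n^2}-\beta_n}\big(1+4e^{2\beta_n-\sqrt{\log n}}\big)\le c.\qquad\square$$

A *room* is a box with $1/2<s<t<1$. A *configuration* is obtained from the floor by finitely many of the following operations. A room is *live* until it is drained.

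1. *Seeding.* Add a room, the next seed. The $i$th seed has its shadow in $(2^{-i-1},2^{-i})$.
2. *Hanging from a live room $R$.* Add a room whose top is strictly below the bottom of $R$.
3. *Draining a live room $R$.* Add a box, its drain, with bottom $0$ and the same top as $R$.

In operations 2 and 3, the new shadow must lie in the interior of the shadow of $R$ and miss the shadows of all rooms already hung from $R$. Such a shadow always exists.

The $i$th *family* consists of the $i$th seed and its descendants under hanging. The *ground* is the union of the floor, the drained rooms, and their drains.

Two rooms have disjoint shadows unless one descends from the other. In that case the descendant and its drain lie strictly below the ancestor, and their shadows miss that of the ancestor's drain. Hence each live room is at positive distance from the rest of the configuration.

Let $p(D,V)$ be the probability that $X_k^D\in V$ for all large $k$, regarded as a function of $C$. By (4.1),

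$$|p(D,V)-P\{X_n^D\in V\}|\le r_n\qquad\text{if }\operatorname{dist}(V,D\setminus V)\ge n^{-1/3}.\tag{4.4}$$

Thus $p(D,R)$ is continuous in $C$ for each live room $R$. It is also positive, since for large $n$ it is at least $(1-r_n)P\{X_n^D\in R\}$.

Choosing $n$ in (4.4) and then using (4.2) gives a continuity property.

(P) Given $\rho,\varepsilon>0$, the following holds whenever $D\subset D'$ and $|D'\setminus D|$ is small enough. If $V\subset D'$ is at distance at least $\rho$ from $D'\setminus V$, then $|p(D',V)-p(D,V\cap D)|\le\varepsilon$ on $K$.

In particular, a seed or drain chosen sufficiently narrow inside a fixed admissible box changes the probabilities of the other live rooms as little as we please. A narrow seed itself has arbitrarily small probability.

**LEMMA 5.1.** *Let $R$ be a live room of a configuration $D$, and let $C_*,\varepsilon>0$. We can hang from $R$ a room $N$ of width at most $\varepsilon$ so that, with $D'=D\cup N$ and $C\in K$:*

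(i) *$|p(D',R)+p(D',N)-p(D,R)|\le\varepsilon$, and the probability of each other live room changes by at most $\varepsilon$;*

(ii) *$p(D',R)\le\varepsilon$ if $C\le C_*-\varepsilon$, and $p(D',N)\le\varepsilon$ if $C\ge C_*+\varepsilon$.*

**PROOF.** Let $R$ have bottom $s$ and top $t$. Fix an admissible shadow $J$ and a number $0<\Delta\le C_*/32$ with $s-\Delta>1/2$. For a large integer $n$ put

$$w=(\log n)^{-2\Delta/C_*},\qquad\zeta=n^{-2d-3},\qquad l=\zeta^{-3}.$$

Let $N$ have a shadow of length $w$ inside $J$, bottom $s-\Delta$, and top $s-\zeta$. The distance from $\Omega=R\cup N$ to the rest of $D'$ is bounded below independently of $n$. So (i) follows from (P) for large $n$.

Let $N^+$ be $N$ with its top raised to $t$, and put $\Omega^+=R\cup N^+$. Then $|\Omega^+\setminus\Omega|\le\zeta$. Cut first $N^+$ and then $R$ into overlapping horizontal slices, each listed from the bottom up, using levels independent of $n$. The first slice of $R$ meets a slice of $N^+$ that contains the level $s$. This gives a descending cover of $\Omega^+$ by a fixed number of boxes, with overlap $cw\ge c(\log n)^{-1/16}$.

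Let $\mu$ be the law of $X_n^{D'}$ restricted to $\Omega$. Let $\mu'$ be $\mu P_{n,n^2}^{\Omega^+}$ restricted to $\Omega$. Proposition 2 gives $\chi^\Omega_{n^2}(\mu')\le c$, because $\pi^\Omega_{n^2}\ge\pi^{\Omega^+}_{n^2}$ on $\Omega$. Since $l$ is a fixed power of $n$, (4.3) gives

$$\chi_l^\Omega(\mu'P^\Omega_{n^2,l})\le c.$$

By (4.2), $\|\mu'-\mu P^\Omega_{n,n^2}\|=O(\zeta n^{2d+2})=o(1)$. By (4.1), the law of $X_l^{D'}$ restricted to $\Omega$ is within $o(1)$ of $\mu P^\Omega_{n,l}$. Finally, $\operatorname{dist}(R,N)=l^{-1/3}$. Thus (4.4) and the Cauchy–Schwarz inequality yield

$$p(D',V)\le c\,\pi_l^\Omega(V)^{1/2}+o(1),\qquad V=R,\,N.$$

Direct integration gives

$$\frac{\pi_l^\Omega(N)}{\pi_l^\Omega(R)}\asymp we^{\beta_l\Delta}\asymp(\log n)^{2\Delta(1/C-1/C_*)}.$$

This tends uniformly to $\infty$ for $C\le C_*-\varepsilon$ and to $0$ for $C\ge C_*+\varepsilon$, which proves (ii). □

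**LEMMA 5.2.** *Let $F,F'\subset K$ be disjoint compact sets, $R$ a live room of $D$, and $\varepsilon>0$. We can hang finitely many rooms from $R$, and then drain $R$ and some of them, so that the total probability $q$ of the new live rooms satisfies*

$$q\le p(D,R)+\varepsilon\ \text{ on }K,\qquad q\ge p(D,R)-\varepsilon\ \text{ on }F,\qquad q\le\varepsilon\ \text{ on }F'.$$

*The probability of each other live room changes by at most $\varepsilon$ on $K$, and the added boxes have total width at most $\varepsilon$.*

**PROOF.** Choose $0=\tau_0<\tau_1<\dots<\tau_h$ outside $F\cup F'$, with $\tau_h>\max K$, so that no interval $(\tau_{i-1},\tau_i)$ meets both $F$ and $F'$. Let $\varepsilon'$ be smaller than the distance from these points to $F\cup F'$. Apply Lemma 5.1 to $R$ with $C_*=\tau_1,\dots,\tau_h$ in this order and with tolerance $\varepsilon'$. Call the new rooms $N_1,\dots,N_h$.

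On $K$, the probabilities of $R,N_1,\dots,N_h$ sum to $p(D,R)+O(\varepsilon')$, with a constant depending only on $h$. Let $C\in(F\cup F')\cap(\tau_{i-1},\tau_i)$. The rooms before $N_i$ receive $O(\varepsilon')$. After $N_i$ is hung, $R$ retains $O(\varepsilon')$, so the later rooms also receive $O(\varepsilon')$. Hence $N_i$ has probability $p(D,R)+O(\varepsilon')$.

Using sufficiently narrow drains, drain $R$ and every $N_i$ whose interval misses $F$. The assertions follow for small $\varepsilon'$. □

Let $p(D)$ be the sum of $p(D,R)$ over all live rooms. The next lemma lets us pass to an infinite union of configurations.

**LEMMA 5.3.** *For each configuration $D$ and $\varepsilon>0$ there are $k\ge1/\varepsilon$ and $\delta>0$ such that every open $D'$ with $D\subset D'\subset\Lambda$ and $|D'\setminus D|\le\delta$ satisfies, on $K$,*

$$L(D',C)\le p(D)+\varepsilon,\qquad EU(X_k^{D'})\ge\tfrac12p(D)-\varepsilon .$$

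**PROOF.** Let $\Omega$ be the ground of $D$. Slicing the floor, then the drains, and then the drained rooms gives a fixed descending cover of $\Omega$. By (4.1), Proposition 2, and (4.3), for $n^2\le k\le n^3$ the law of $X_k^D$ restricted to $\Omega$ is within $o(1)$ of a measure with $\chi_k^\Omega\le c$. Therefore

$$E\{U(X_k^D);X_k^D\in\Omega\}\le c\,\pi_k^\Omega(U^2)^{1/2}+o(1)\to0.$$

Since $U\le1$, it follows that $L(D,C)\le p(D)$.

Let $\phi_k(D)$ be the value of $\Phi_k$ at the law of $X_k^D$. By Lemma 1 it decreases to $L(D,C)$. Both $\phi_k(D)$ and $p(D)$ are continuous in $C$, so compactness gives $\phi_k(D)\le p(D)+\varepsilon/2$ on $K$ for all large $k$. Since $U>1/2$ on rooms, (4.4) also gives $EU(X_k^D)\ge p(D)/2-\varepsilon/2$ for all large $k$. Fix such a $k\ge1/\varepsilon$.

The densities of $X_k^D$ and $X_k^{D'}$ are bounded by $4e^{\beta_k}$. By (4.2) they are uniformly close in $L^1$ when $\delta$ is small. We can thus make both $\phi_k$ and the mean of $U$ change by at most $\varepsilon/2$ on passing from $D$ to $D'$. Lemma 1 gives $L(D',C)\le\phi_k(D')$, which completes the proof. □

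**PROOF OF LEMMA 5.** Choose increasing compact intervals $K_n$ with union $(0,\infty)$ and $F_n\subset K_n$. Let $D_0$ be the floor. We construct configurations $D_n$ and positive numbers $\theta_n,\delta_n$ inductively. Write $p_n^i$ for the total probability of the live rooms of family $i$ in $D_n$.

At stage $n$, take $K=K_n$ and $\varepsilon_n=2^{-n}\min\{1,\theta_1,\dots,\theta_{n-1}\}$. For each $i<n$, apply Lemma 5.2 in turn to every room of family $i$ that is live in $D_{n-1}$, with

$$F=F_i,\qquad F'=F'_{i,n}=\{C\in K_n:\operatorname{dist}(C,F_i)\ge1/n\}.$$

Here the distance to an empty set is $\infty$. Then add the $n$th seed, and call the result $D_n$.

Only finitely many operations are involved. We can therefore choose their tolerances so that $p_n^n\le\varepsilon_n$ on $K_n$ and, for $i<n$,

$$p_n^i\le p_{n-1}^i+\varepsilon_n\ \text{ on }K_n,\qquad p_n^i\ge p_{n-1}^i-\varepsilon_n\ \text{ on }F_i,\qquad p_n^i\le\varepsilon_n\ \text{ on }F'_{i,n}.\tag{4.5}$$

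We also make the total width of the boxes added at this stage at most $2^{-n}\min\{1,\delta_1,\dots,\delta_{n-1}\}$. Finally, put $\theta_n=\min_{K_n}p_n^n>0$, and obtain $k_n\ge n$ and $\delta_n$ from Lemma 5.3 applied to $D_n$ with $\varepsilon=1/n$.

Let $D=\bigcup_nD_n$. The volume of a box is at most its width, so $|D\setminus D_n|\le\delta_n$. Hence, for $C\in K_n$,

$$L(D,C)\le p(D_n)+\frac1n,\qquad EU(X^D_{k_n})\ge\frac12p(D_n)-\frac1n.\tag{4.6}$$

Suppose that $C\in F_i$. By (4.5), $p_n^i\ge\theta_i-\sum_{l>i}\varepsilon_l\ge\theta_i/2$ for all $n\ge i$. Then (4.6) gives $L(D,C)\ge\theta_i/4>0$.

Suppose that $C\notin\bigcup_iF_i$, and choose $n_0$ with $C\in K_{n_0}$. For each fixed $i$ we have $C\in F'_{i,n}$ for all large $n$, so $p_n^i\to0$. For $n\ge i\ge n_0$ we also have $p_n^i\le\sum_{l\ge i}\varepsilon_l\le2^{1-i}$. Dominated convergence gives $p(D_n)=\sum_{i\le n}p_n^i\to0$, and (4.6) gives $L(D,C)=0$.

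It remains to check the geometry. Every room is drained no later than the stage after its creation. If a room meets $\{U<u\}$, then within that sublevel set it meets its drain, and the drain meets the floor. Thus $D\cap\{U<u\}$ is connected for every $u>0$, and in particular $D$ is connected.

The rooms live in $D_n$ were all added at stage $n$, so their shadows have total length at most $2^{-n}$. Every later box has its shadow in one of these shadows or in $[0,2^{-n}]$. Thus $\bar D$ lies in the union of $\bar D_n$ and a closed set of volume at most $2^{1-n}$. Since $|\partial D_n|=0$, we get $|\partial D|\le2^{1-n}$ for every $n$, and so $|\partial D|=0$. □
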